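# Detecting transformation-invariant structures in subquadratic time

Claude

*Autonomous unpublished manuscript*

## Abstract

In geometric group sparsity, atoms are indexed by a group of transformations, and a structure is a finite set of atoms defined up to a global transformation. Finding all copies of an $r$-atom structure among $n$ atoms by direct search takes about $nr$ operations. Near-linear algorithms exist for translations, but they rely on commutativity. We show that the problem can be solved in time $O(n^{1.6})$ in **every** group, using the group only through composition, inversion and comparison. The same bound holds for approximate structures in matrix groups. We also compute convolutions on any group in deterministic time $O(n^{1.63})$, where $n$ is the size of the product of the supports. For similarities of the plane we obtain time $\tilde O(n^{3/2})$, a polynomial gain for every template of polynomial size, and time $n^{1+o(1)}$ when $r=n^{1-o(1)}$.

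## 1 Introduction

Structured sparsity describes an image by a few groups of atoms. When the groups stand for objects, each object may appear in any position, orientation and size, and the number of groups becomes very large. Fawzi [1] dealt with this by storing one template per object, described by the relative transformations between its atoms. This makes the model compact, but the search remains exhaustive: the algorithms of [1] place the template at candidate positions and examine its atoms one by one.

The cost of this search is the number of candidates times the size of the template. For translations, fast convolution replaces the product by a sum. Once rotations and scalings are allowed, the group is infinite and non-commutative, and these methods no longer apply. We ask whether the product is then unavoidable.

Our main result is that it can be avoided in every group. If a template has few copies, they can be checked directly. If it has many, associativity forces its relative transformations to repeat, and the repetitions allow all copies to be checked by one matrix product. We know of no earlier algorithm with exponent below 2, either for arbitrary groups or for the similarity group used in [1].

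Section 2 reviews earlier work. Section 3 proves the repetition property, and Section 4 states the problem and the results. Section 5 treats arbitrary groups and Section 6 treats similarities. Section 7 extends the results to approximate structures. The technical proofs are in the appendices.

## 2 A short tour of pattern matching and convolution

### 2.1 Translations

Voting methods such as the generalized Hough transform [2] and geometric hashing [3] enumerate pairs of a template feature and an image feature. For exact matching under translations this enumeration is unnecessary. Near-linear algorithms for integer coordinates are due to Cardoze and Schulman [4] and to Cole and Hariharan [5], who also compute nonnegative sparse convolutions in time nearly linear in the output. Fischer gave a deterministic matching algorithm [6] and algorithms for real coordinates [7].

### 2.2 Non-commutative groups

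Let $\omega$ be the exponent of matrix multiplication. On a finite group $G$, Umans [8] computes the Fourier transform with $O(|G|^{\omega/2+\epsilon})$ operations. This depends on the size of the whole group, so it does not help with sparse data on a large or infinite group.

For the affine group of a line, Elekes [9] showed that small product sets come from cosets of commutative subgroups. We use quantitative forms of this principle due to Petridis, Roche-Newton, Rudnev and Warren [10] and to Murphy [11].

### 2.3 Tools

We need the following bounds of Le Gall and Urrutia [12]. The three dimensions of a matrix product may be taken in any order.

| Dimensions | Operations |
|---|---|
| $N,\ N,\ N$ | $O(N^{2.373})$ |
| $N,\ N,\ N^{0.85}$ | $O(N^{2.27})$ |
| $N,\ N,\ N^{2}$ | $O(N^{3.257})$ |

Several ideas below have earlier sources. Batching baby steps and giant steps into a matrix product goes back to Brent and Kung [13]. The inclusion behind Proposition 2 is a non-commutative form of an observation of Katz and Koester [14]. The use of additive structure and matrix products in commutative problems was developed in [15, 16].

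## 3 Representation of structures

### 3.1 Trees and occurrences

Let $G$ be a group. As in [1], an atom is identified with its parameter in $G$, and a transformation $x$ sends the atom $p$ to $xp$. A *template* is a set $P\subset G$ of $r$ atoms. A *scene* is a set $S\subset G$ of $n$ atoms, for instance the support of a sparse approximation of an image. An *occurrence* is an element $x$ with $xP\subset S$.

The tree representation of $P$ rooted at $p\in P$ has edge labels $p^{-1}P$. The complete graph representation is the union of these trees over all roots.

**Proposition 1.** *If $t\in S$, $p\in P$ and $x=tp^{-1}$, then $|xP\cap S|=|p^{-1}P\cap t^{-1}S|$. For any fixed $p$, all occurrences lie in $Sp^{-1}$.*

*Proof.* Multiply $xP\cap S$ on the left by $t^{-1}$. For the second claim, an occurrence satisfies $xp\in S$. ∎

### 3.2 Trees with shared edges

In general, $s$ trees of the template may carry about $sr$ distinct labels. Many near-occurrences force some $s$ trees to carry far fewer.

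**Proposition 2.** *Let $X\subset G$ and $P_1\subset P$ satisfy $XP_1\subset S$ and $|X||P_1|\ge s|S|$, where $s$ is a positive integer. Then there is a set $P_0\subset P_1$ of size $s$ with*
$$|P_0^{-1}P|\le |S|+s\max_{x\in X}|xP\setminus S|.$$
*It can be found by sorting the $|X||P_1|$ products $xp$.*

*Proof.* Some $z\in S$ has at least $s$ representations $z=xp$ with $(x,p)\in X\times P_1$. They have distinct second factors, since $x=zp^{-1}$. Let $P_0$ consist of $s$ of these factors. Then
$$zP_0^{-1}P=\bigcup_{p\in P_0}(zp^{-1})P,$$
and each $zp^{-1}$ belongs to $X$. Count separately the elements of this union inside and outside $S$. ∎

## 4 Problem formulation

**Detection.** Given $P$ and $S$, list all occurrences.

We assume $1\le r\le n$. Arithmetic operations have unit cost. So do composition, inversion and comparison of group elements. Comparison refers to any total order, such as the order of their encodings, and need not respect the group law. The notation $\tilde O$ hides powers of $\log n$. A randomized algorithm must be correct and meet its time bound with probability $1-O(1/n)$.

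**Theorem 1.** *In every group, Detection has a randomized algorithm with running time $O(n^{1.6})$. If $\omega=2$, the time is $n^{3/2+o(1)}$.*

For structures with coefficients, a function $c$ on $P$ gives the weights of the atoms, and a function $a$ gives the amplitudes of the copies. The coefficients of the resulting image form the convolution
$$(a*c)(g)=\sum_{xp=g}a(x)c(p).$$

**Theorem 2.** *In every group, the convolution of two real functions with finite supports $X$ and $P$ can be computed deterministically in time $O(|XP|^{1.63})$.*

**Theorem 3.** *In the group $\mathrm{SIM}(2)$ of translations, rotations and scalings, Detection has a randomized algorithm that uses no fast matrix multiplication and satisfies both of the following.*

1. *Its running time is $\tilde O(n^{3/2})$.*
2. *For every $\eta>0$ there is $\kappa>0$ such that its running time is $O(n^{1+\eta}+n^{1-\kappa}r)$. The time is $O(n^{1+\eta})$ if $r\ge n^{1-\kappa}$, or if there are at least $n^{1-\kappa}$ occurrences.*

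In particular, the gain over $nr$ is polynomial whenever $r\ge n^{\mu}$ for a fixed $\mu>0$.

## 5 Detection in an arbitrary group

### 5.1 Intuition

Random sampling quickly rejects candidates that miss many atoms. The difficult candidates miss only a few, perhaps a single atom $xq$. For any root $p$ we can write
$$xq=(xp)(p^{-1}q).\tag{1}$$
If $xp\in S$, the first factor is a scene atom and the second is an edge label. Proposition 2 provides $s$ roots that use only $O(n)$ labels in total. A missing atom then has $s$ factorizations between two sets of size $O(n)$, so it remains visible after both sets are heavily subsampled.

### 5.2 Description

**Algorithm 1 (shared edges).** Input: $P$, $S$ and an integer $s\le n$.

1. Fix $p_1\in P$ and set $X=Sp_1^{-1}$. Draw $\lceil3s\ln n\rceil$ independent uniform atoms $q\in P$. Delete every $x\in X$ such that $xq\notin S$ for one of them.
2. If $|X|r\le4ns$, test the candidates directly and stop. Otherwise choose $P_1\subset P$ of size $\lceil2ns/|X|\rceil$ and delete every $x$ with $xP_1\not\subset S$. If more than half of $X$ was deleted, repeat this step.
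3. Find $P_0$ by Proposition 2 and compute $Y=P_0^{-1}P$.
4. Form $S_0\subset S$ and $Y_0\subset Y$ by keeping each element independently with probability $\rho=\min\{1,\sqrt{3\ln n/s}\}$.
5. Multiply the matrices
$$A[t,y]=\mathbf 1\{ty\notin S\},\qquad B[y,p]=\mathbf 1\{py\in P\},$$
where $t\in S_0$, $y\in Y_0$ and $p\in P_0$.
6. Delete $x$ if some $p\in P_0$ satisfies $xp\in S_0$ and $(AB)[xp,p]>0$. Return $X$.

The set $P_1$ exists because $2ns/|X|<r/2$. When step 3 is reached, at least half of the candidates survived the last pass. Hence $|X||P_1|\ge ns$ and $XP_1\subset S$, as Proposition 2 requires.

### 5.3 Correctness

Steps 1 and 2 delete only non-occurrences. If step 6 deletes $x$, there are $p$ and $y$ with $py\in P$ and $x(py)\notin S$. Thus no occurrence is ever deleted.

Now let a non-occurrence $x$ reach step 4, and fix $q\in P$ with $xq\notin S$. For $p\in P_0$, consider the event
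$$xp\in S_0\quad\text{and}\quad p^{-1}q\in Y_0.$$
The elements $xp$ are distinct members of $S$, and the elements $p^{-1}q$ are distinct members of $Y$. These $s$ events are therefore independent, each with probability $\rho^2$.

If one of them holds, then by (1) the index $y=p^{-1}q$ contributes to $(AB)[xp,p]$, and $x$ is deleted. So $x$ survives with probability at most $(1-\rho^2)^s\le n^{-3}$. A union bound over at most $n$ candidates proves correctness.

### 5.4 Computational complexity

Step 2 has $O(\log n)$ passes, each of cost $\tilde O(ns)$. Steps 1, 3, 4 and 6 also cost $\tilde O(ns)$.

A candidate that misses more than $r/s$ atoms survives step 1 with probability at most $(1-1/s)^{3s\ln n}\le n^{-3}$. With probability at least $1-n^{-2}$ none survives, and Proposition 2 gives
$$|Y|\le n+s(r/s)\le2n.$$
By Chernoff's bound, $S_0$ and $Y_0$ then have size $\tilde O(n/\sqrt s)$ with the required probability.

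Take $s=\lceil n^{0.596}\rceil$. Step 5 has dimensions at most $N,N,s$, where $n^{0.702}\le N=\tilde O(n^{0.702})$. Since $0.85\cdot0.702>0.596$, building and multiplying the matrices costs $O(N^{2.27})=O(n^{1.594})$. The total is $O(n^{1.6})$.

If $\omega=2$, take $s=\lceil\sqrt n\rceil$, so that $N=\tilde O(n^{3/4})$. This proves Theorem 1. ∎

### 5.5 Structures with coefficients

*Proof of Theorem 2.* Put $n=|XP|$, so that $|X|,|P|\le n$. Suppose first that we know a bound $\nu\ge n$, and let $s=\lceil\sqrt\nu\rceil$. If $|X||P|\le2\nu s$, compute the convolution directly.

Otherwise choose $P_1\subset P$ of size $\lceil\nu s/|X|\rceil$ and apply Proposition 2 with $S=XP$. Its construction does not require knowing $S$. We obtain $P_0$ of size $s$ such that $Y=P_0^{-1}P$ has at most $\nu$ elements.

The sets $xP_0$, for $x\in X$, have size $s$ and lie in a set of size at most $\nu$. In any subfamily, some element therefore belongs to a fraction at least $s/\nu$ of the sets. Greedy selection gives a set $S_0$ of size $O(\sqrt\nu\log\nu)$ that meets every $xP_0$, in time $\tilde O(\nu s)$. For each $x$, choose $p(x)\in P_0$ with $xp(x)\in S_0$.

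Define a matrix on $S_0\times P_0$ by $A[xp(x),p(x)]=a(x)$, with zeros elsewhere. Different $x$ use different entries. Define $B[p,y]=c(py)$ on $P_0\times Y$. Then
$$\sum_{\substack{t\in S_0,\ y\in Y\\ ty=g}}(AB)[t,y]
=\sum_{x\in X}a(x)\sum_{\substack{y\in Y\\ xp(x)y=g}}c(p(x)y)=(a*c)(g),$$
because $p(x)Y\supset P$ for every $x$. The matrix product costs $\tilde O(\nu^{3.257/2})$, and collecting its entries costs $\tilde O(\nu^{3/2})$.

When $n$ is unknown, start from $\nu=\max(|X|,|P|)$. Double $\nu$ whenever a step fails or the time bound is exceeded. The displayed identity shows that every completed run is correct, and the run completes once $\nu\ge n$. ∎

### 5.6 Limits of the approach

A near-linear algorithm for all groups would have a strong consequence.

**Proposition 3.** *If Detection can be solved in time $O(n^\beta)$ in all groups, then $N\times N$ Boolean matrices can be multiplied in randomized time $N^{2\beta+o(1)}$.*

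*Proof.* Cohn and Umans [17] show that the symmetric group $G$ on $k(k+1)/2$ letters has subgroups $H_1,H_2,H_3$ of order $N=1!\,2!\cdots k!$, with $|G|=N^{2+o(1)}$, and with the following property. A product of one element from each subgroup, in any order, is the identity only if all three elements are. Group operations cost $N^{o(1)}$. Consecutive values of $N$ have ratio $N^{o(1)}$, so other sizes can be padded.

Index $A$ by $H_1\times H_2$ and $B$ by $H_2\times H_3$. Set
$$S=G\setminus\{i^{-1}j:A[i,j]=1\},\qquad P=\{l^{-1}j:B[j,l]=1\}.$$
The element $i^{-1}l$ fails to be an occurrence exactly when $i^{-1}l\,l'^{-1}j'=i'^{-1}j$ for some indices with $A[i',j]=B[j',l']=1$. This equation reads $(i'i^{-1})(ll'^{-1})(j'j^{-1})=1$, so it forces $i=i'$, $l=l'$ and $j=j'$. The list of occurrences thus determines the Boolean product. ∎

## 6 Detection of similar structures using pencils

### 6.1 Intuition

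Identify the plane with $\mathbb C$, and the similarity $z\mapsto az+b$ with the point $(a,b)\in\mathbb C^2$, where $a\ne0$. A *pencil* is the set of similarities on a complex line. It has one of the forms
$$\{(a,b):a=a_0\},\qquad\{g:g(z_0)=w_0\}.$$
Two distinct similarities lie in exactly one pencil, and the inverse of a pencil is a pencil.

Pencils are cosets of commutative subgroups, so a whole pencil can be handled by polynomial arithmetic.

**Proposition 4.** *Let $X$ be a set of at most $n$ similarities and let $\ell$ be a pencil. In time $\tilde O(n)$, with error probability $O(n^{-3})$, one can determine:*

1. *which $x\in X\cap\ell$ satisfy $xP\subset S$;*
2. *which $x\in X$ satisfy $x(P\cap\ell)\subset S$.*

Moreover, numerous occurrences must gather in few pencils.

**Theorem 4.** *For every integer $q\ge1$, all but $O(n^2/(qr))$ of the similarities $x$ with $|xP\cap S|\ge r/2$ lie in a union of $q$ pencils.*

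Both statements are proved in Appendix A.

### 6.2 Algorithm

**Algorithm 2 (pencil removal).**

1. Set $X=Sp_1^{-1}$. Delete non-occurrences, as described below, until:
   - (a) each $x\in X$ has $xp\in S$ for at least half of the $p\in P$;
   - (b) each $p\in P$ has $xp\in S$ for at least half of the $x\in X$.

   Stop if $X$ is empty.
2. Set $X'=X$ and $P'=P$. In round $j=1,2,\ldots$, do the following in each of $X'$ and $P'$: choose a uniform element and remove the most populated pencil through it. End as soon as $|X'|r\le jn$ or $|P'||X|\le jn$.
3. In the first case, apply Proposition 4(1) to each pencil removed from $X$, and test $X'$ directly. In the second case, apply Proposition 4(2) to each pencil removed from $P$, and test all of $X$ against $P'$ directly.

To obtain (a), test all candidates against $\lceil3\log_2n\rceil$ random atoms.

To obtain (b), draw $\lceil200\ln n\rceil$ random candidates. If some $p$ fails on more than $3/8$ of them, test $p$ on all of $X$, delete the failures and repeat. By Hoeffding's inequality, all empirical fractions are within $1/8$ of the true ones with high probability. Each repetition then removes at least a quarter of $X$, and (b) holds at the end. Step 1 thus costs $\tilde O(n)$.

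Step 3 accounts for every pair of a candidate and an atom. It calls Proposition 4 at most $n$ times, so its output is correct with probability $1-O(n^{-2})$.

### 6.3 Computational complexity

The most populated pencil through an element is found by sorting directions. If step 2 ends in round $j$, the total time is therefore $\tilde O(jn)$.

**Proposition 5.** *Suppose that $q\ge1$ pencils cover $P$, or cover all but $qn/r$ elements of $X$. Then $j=O(q\log n)$ with probability $1-O(n^{-2})$.*

*Proof.* Let $U$ be the remaining part of the set in question, and let $e$ be the number of its original elements outside the $q$ pencils. While $|U|>2e$, these pencils cover at least half of $U$. Those containing fewer than $|U|/(4q)$ elements of $U$ cover at most a quarter of it.

So, with probability at least $1/4$, a round removes a fraction at least $1/(4q)$ of $U$. By Chernoff's bound, $|U|\le2e$ after $O(q\log n)$ rounds. The stopping rule applies once this holds and $j\ge2q$. ∎

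*Proof of Theorem 3.* By (a) and Theorem 4, Proposition 5 applies with $q=O(\sqrt n)$. This proves part 1.

For part 2 we use Murphy's theorem [11, Theorem 4], which in our terms reads as follows.

> There is an absolute constant $C\ge1$ with this property. Let $Z\subset\mathbb C$ be finite, and let $L$ be a finite set of similarities, each mapping at least $\alpha|Z|$ points of $Z$ into $Z$. Let $J$ be a positive integer with $(\alpha/2)^{2^J}>1/|Z|$. Then some pencil contains $\Omega\big((\alpha/2)^{C2^J}|Z|^{-C/J}|L|\big)$ elements of $L$.

Given $\eta\le1$, choose $J\ge4C/\eta$ and put $\kappa=\eta/(4C2^J)$. Choose $\zeta\in\mathbb C$ such that evaluation at $\zeta$ is injective on each of $P$, $S$, $X^{-1}$ and $S^{-1}$. There are three cases.

- If $r\ge n^{1-\kappa}$, take $Z=P(\zeta)\cup S(\zeta)$, so that $n\le|Z|\le2n$. By (a), for large $n$, Murphy's theorem applies to every subset of $X$ with $\alpha=n^{-\kappa}/4$. Each subset has a fraction $\Omega(n^{-\eta/2})$ of its elements in one pencil. Hence $\tilde O(n^{\eta/2})$ pencils cover $X$.
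- If $|X|\ge n^{1-\kappa}$, take $Z=X^{-1}(\zeta)\cup S^{-1}(\zeta)$. By (b), the same argument applies to $P^{-1}$. Hence $\tilde O(n^{\eta/2})$ pencils cover $P$.
- Otherwise the stopping rule gives $j\le1+|X|r/n\le1+n^{-\kappa}r$.

By Proposition 5, the first two cases take time $O(n^{1+\eta})$. The third takes $\tilde O(n+n^{1-\kappa}r)$, and halving $\kappa$ absorbs the logarithms. Since $X$ contains all occurrences, part 2 follows. ∎

## 7 Extension to approximate structures

### 7.1 Displaced atoms

Section 6.6 of [1] proposes to accept a placement when every transformed template atom is close to a scene atom. Let $\|\cdot\|$ be the Frobenius norm and define
$$\operatorname{err}(x)=\max_{p\in P}\min_{t\in S}\|xp-t\|.$$

**Theorem 5.** *Fix $d$, $\Lambda\ge1$ and $\delta\in(0,1]$. Let $X,P,S$ be sets of at most $n$ invertible real $d\times d$ matrices which, together with their inverses, have norm at most $\Lambda$. For any $\epsilon\in(0,1]$, a randomized algorithm accepts all $x\in X$ with $\operatorname{err}(x)\le\epsilon$ and rejects all those with $\operatorname{err}(x)>(1+\delta)\epsilon$. With rounding at unit cost, its time is $O(n^{1.6})$, uniformly in $\epsilon$.*

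This covers bounded families of similarities, affine maps and rigid motions in any fixed dimension. The proof is in Appendix B.

### 7.2 Missing atoms

The selection step of the group pursuit algorithm in [1] compares scores of the form
$$\sigma(g)=\sum_{p\in P}c(p)w(gp).$$
Suppose that $w$ is supported on $S$, as happens after thresholding the correlations. The scores of partially visible copies can then be computed exactly, using the sparse product of Yuster and Zwick [18].

**Proposition 6.** *In every group, for $1\le\tau\le n$, all $g$ with $|gP\cap S|\ge\tau$ can be listed with their scores in randomized time $O\big(n(n/\sqrt\tau)^{1.69}\big)$. The exponent is below 2 when $\tau\ge n^{0.82}$.*

*Proof.* Sample $P_0\subset P$ and $S_0\subset S$ independently at rate $\min\{1,\sqrt{4\ln n/\tau}\}$. With high probability both have size at most $s$, where $s\le n$ and $s=\tilde O(n/\sqrt\tau)$. Each of the at most $n^2$ desired elements lies outside $S_0P_0^{-1}$ with probability at most $n^{-4}$.

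For $t\in S_0$ and $p\in P_0$ we have $\sigma(tp^{-1})=\sum_yw(ty)c(py)$. This is a product of two matrices with at most $sn$ nonzero entries each.

The indices $y$ with at most $\lambda$ nonzero values $c(py)$ are handled directly in time $\tilde O(sn\lambda)$. There are at most $sn/\lambda$ other indices, and they require $\lceil n/\lambda\rceil$ products of $s\times s$ matrices. Taking $\lambda=s^{0.687}$ gives the bound. The same computation with unit weights gives $|gP\cap S|$, by Proposition 1. ∎

## 8 Conclusion and future work

Transformation-invariant structures can be detected and superposed in subquadratic time whatever the group. The gain comes from the redundancy of the complete graph representation: frequent occurrences force its trees to share their labels.

Several questions remain. The best exponent for arbitrary groups is not determined, since Proposition 3 only places it at or above half the exponent of Boolean matrix multiplication. For $\mathrm{SIM}(2)$, we do not know whether near-linear time is possible for all template sizes. Our bounds are asymptotic and give no gain for templates of bounded size, such as those in the experiments of [1]. Algorithm 2 also uses exact arithmetic, and a numerically stable version would be needed for use on images.

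## A Proofs for the pencil algorithm

### A.1 Proof of Proposition 4

We use the standard near-linear algorithms for polynomial multiplication, power series division, Taylor shift and multipoint evaluation [19]. The use of power sums follows [7].

**Step 1.** Choose $\zeta$ uniformly in $\{1,\ldots,n^6\}$. Distinct similarities agree at no more than one point. So, with probability $1-O(n^{-3})$, all $(x,p,t)\in X\times P\times S$ satisfy
$$xp=t\iff x(p(\zeta))=t(\zeta)\iff p^{-1}(x^{-1}(\zeta))=t^{-1}(\zeta).$$
Part 1 thus asks for the zero rows of the matrix $\big(F(g(z))\big)_{g,z}$ with
$$g\in X\cap\ell,\qquad z\in P(\zeta),\qquad F(w)=\prod_{t\in S}(w-t(\zeta)).$$
Part 2 asks for the zero columns of such a matrix with
$$g\in(P\cap\ell)^{-1},\qquad z\in X^{-1}(\zeta),\qquad F(w)=\prod_{t\in S}(w-t^{-1}(\zeta)).$$

In both cases the elements $g=(a,b)$ lie in one pencil. The entries are therefore $F(b+a_0z)$ or $F(a(z-z_0)+w_0)$. They have the form $H(u+v)$ or $H(uv)$ for a known polynomial $H=\sum H_iw^i$ of degree $n$, where $u$ depends on the row and $v$ on the column. By symmetry it suffices to find zero rows.

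**Step 2.** Give the columns independent uniform weights $\beta_v\in\{1,\ldots,n^4\}$, and let $Q(u)$ be the weighted sum of row $u$. A nonzero row has $Q(u)=0$ with probability at most $n^{-4}$.

The power sums $m_k=\sum_v\beta_vv^k$, for $k\le n$, are the first coefficients of $\sum_v\beta_v/(1-vw)$. They are obtained in time $\tilde O(n)$ by adding the fractions along a binary tree and dividing.

In the multiplicative case, $Q$ has coefficients $Q_i=H_im_i$. In the additive case,
$$i!\,Q_i=\sum_k(i+k)!\,H_{i+k}\,\frac{m_k}{k!},$$
which is one polynomial product. Multipoint evaluation of $Q$ finishes the test. ∎

### A.2 Proof of Theorem 4

We follow the energy argument of [10]. It rests on Rudnev's theorem [20], in the form of [10, Theorem 3.3]: in $\mathbb C^3$, a set of $N$ planes and a set of at most $N$ points, of which at most $k$ are collinear, have $O(N^{3/2}+kN)$ incidences.

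**Step 1.** Let $U$ be a finite set of similarities with at most $M$ in any pencil. Let $E$ be the number of solutions of $xp=x'p'$ with $x,x'\in U$ and $p,p'\in P$. We claim that
$$E=O\big(|U|\,r\,(\sqrt{Mr}+M)\big).\tag{2}$$

Write $x=(a,b)$ and $p=(c,d)$, and likewise with primes. The equation says that $a/c'=a'/c$ and $ad+b=a'd'+b'$. For $\lambda\in\mathbb C$ put
$$D_\lambda=\{((a,b),(c,d))\in U\times P:\ a/c=\lambda\},\qquad N_\lambda=|D_\lambda|.$$
Then $\sum_\lambda N_\lambda=|U|r$ and $N_\lambda\le Mr$.

Send $(x,p')\in D_\lambda$ to the point $(a,b,d')$. Send $(x',p)\in D_\lambda$ to the plane
$$\{(u,v,w):du+v-a'w=b'\}.$$
Both maps are injective, and $E$ is the total number of incidences over all $\lambda$.

At most $\sqrt{N_\lambda}$ lines parallel to the $w$-axis contain more than $\sqrt{N_\lambda}$ points. Each plane meets each such line once, because $a'\ne0$. The points on these lines contribute at most $N_\lambda^{3/2}$ incidences, and we remove them.

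A line in any other direction projects injectively to a line in the first two coordinates, so it contains at most $M$ points. Rudnev's theorem now gives $O(N_\lambda^{3/2}+MN_\lambda)$ incidences. Summing over $\lambda$ proves (2).

**Step 2.** Suppose that every $x\in U$ has $|xP\cap S|\ge r/2$. Counting the pairs with $xp\in S$ gives $|U|\le2n$, and Cauchy–Schwarz gives $E\ge|U|^2r^2/(4n)$.

Put $D=|U|r/n\le2r$. By (2), $D=O(\sqrt{Mr}+M)$. Whichever term dominates, $M=\Omega(D^2/r)$. So some pencil contains at least $c_0|U|^2r/n^2$ elements of $U$, for an absolute constant $c_0>0$.

Removing this pencil either empties $U$ or increases $1/|U|$ by at least $c_0r/n^2$. After $q$ removals, at most $n^2/(c_0qr)$ elements remain. ∎

## B Proof of Theorem 5

Implicit constants may depend on $d,\Lambda,\delta$, but not on $\epsilon$.

**Step 1: rounding.** Put $\theta=\delta\epsilon/(20\Lambda^2)$. Let $[g]$ denote rounding to the cubic lattice of spacing $\theta/d$, so that $\|g-[g]\|\le\theta$. In each of $X$ and $P$, keep one original element per lattice cell. A discarded candidate receives the answer of its representative. Every ball of radius $O(\epsilon)$ now contains $O(1)$ lattice points and $O(1)$ elements of $X$ and $P$.

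Let $S^+$ be the set of lattice points within distance $(1+\delta/2)\epsilon$ of $S$. It has size $O(n)$. Call a matrix $g$ *present* if $[g]\in S^+$.

Multiplication by an input matrix or its inverse is bi-Lipschitz, and so is inversion on the input sets. Hence, with the other variables fixed, each of the maps
$$x\mapsto[xp],\qquad p\mapsto[xp],\qquad p\mapsto[p^{-1}q]\tag{3}$$
is at most $M$-to-one, for some $M=O(1)$.

**Step 2: shared edges.** Run steps 1 and 2 of Algorithm 1 on the given $X$. Replace membership in $S$ by presence, and $n$ by $\max(n,M|S^+|)$.

If the algorithm has not stopped, the pigeonhole principle and (3) give a point $z\in S^+$, a set $P_0$ of $s$ atoms, and surviving candidates $x_p$ with $[x_pp]=z$ for $p\in P_0$. Every surviving $x$ has $[xp]\in S^+$ for all $p\in P_0$.

Let $Y=\{[p^{-1}q]:p\in P_0,\ q\in P\}$. We claim that $|Y|=O(n)$. Let $g_0$ be one of the products $x_pp$, so that $\|g_0^{-1}\|\le\Lambda^2$. For every $p\in P_0$ and $q\in P$,
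$$\|g_0p^{-1}q-x_pq\|\le2\Lambda^2\theta.$$
If $x_pq$ is present, $[p^{-1}q]$ therefore lies within $O(\epsilon)$ of $g_0^{-1}S$. There are $O(n)$ such lattice points. As in Section 5.4, with high probability at most $n$ pairs $(p,q)$ have $x_pq$ absent. This proves the claim.

**Step 3: the product.** Sample $S_0\subset S^+$ and $Y_0\subset Y$ at rate $\min\{1,C_1\sqrt{\ln n/s}\}$, where $C_1$ is a large constant. Set $A[t,y]=1$ if $ty$ is absent. Set $B[y,p]=1$ if $y=[p^{-1}q]$ for some $q\in P$. All other entries are zero.

Delete $x$ if some $p\in P_0$ has $[xp]\in S_0$ and $(AB)\big[[xp],p\big]>0$. The running time is $O(n^{1.6})$, as in Section 5.4.

**Step 4: correctness.** We have
$$\big\|[xp][p^{-1}q]-xq\big\|\le3\Lambda^2\theta.\tag{4}$$
Passing to representatives moves $xq$ by at most $4\Lambda\theta$, and the presence test adds one rounding. The total error is at most $8\Lambda^2\theta<\delta\epsilon/2$. So a candidate with $\operatorname{err}(x)\le\epsilon$ is never rejected.

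Suppose instead that $\operatorname{err}(x)>(1+\delta)\epsilon$. After passing to representatives, there is an atom $q$ such that $xq$ and all the products $[xp][p^{-1}q]$ in (4) are absent. A direct test therefore rejects $x$.

If the matrix product is used, then by (3) we can greedily choose $\Omega(s)$ roots in $P_0$ on which both $p\mapsto[xp]$ and $p\mapsto[p^{-1}q]$ are injective. For these roots, the events that both factors are sampled are independent. For large $C_1$, one of them holds with probability at least $1-n^{-3}$, and $x$ is then deleted. A union bound completes the proof. ∎

## References

[1] A. Fawzi. *Geometric group sparsity in image analysis.* Master's thesis, EPFL, 2012.

[2] D. H. Ballard. Generalizing the Hough transform to detect arbitrary shapes. *Pattern Recognition* 13, 1981.

[3] Y. Lamdan and H. J. Wolfson. Geometric hashing: a general and efficient model-based recognition scheme. *ICCV*, 1988.

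[4] D. E. Cardoze and L. J. Schulman. Pattern matching for spatial point sets. *FOCS*, 1998.

[5] R. Cole and R. Hariharan. Verifying candidate matches in sparse and wildcard matching. *STOC*, 2002.

[6] N. Fischer. Deterministic sparse pattern matching via the Baur–Strassen theorem. arXiv:2310.11913.

[7] N. Fischer. Sumsets, 3SUM, Subset Sum: now for real! arXiv:2410.21953.

[8] C. Umans. Fast generalized DFTs for all finite groups. *FOCS*, 2019.

[9] G. Elekes. On linear combinatorics I. Concurrency: an algebraic approach. *Combinatorica* 17, 1997.

[10] G. Petridis, O. Roche-Newton, M. Rudnev and A. Warren. An energy bound in the affine group. arXiv:1911.03401.

[11] B. Murphy. Upper and lower bounds for rich lines in grids. *Amer. J. Math.* 143, 2021. arXiv:1709.10438.

[12] F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. *SODA*, 2018.

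[13] R. P. Brent and H. T. Kung. Fast algorithms for manipulating formal power series. *J. ACM* 25, 1978.

[14] N. H. Katz and P. Koester. On additive doubling and energy. *SIAM J. Discrete Math.* 24, 2010.

[15] T. M. Chan and M. Lewenstein. Clustered integer 3SUM via additive combinatorics. *STOC*, 2015.

[16] T. M. Chan, V. Vassilevska Williams and Y. Xu. Fredman's trick meets dominance product: fine-grained complexity of unweighted APSP, 3SUM counting, and more. *STOC*, 2023.

[17] H. Cohn and C. Umans. A group-theoretic approach to fast matrix multiplication. *FOCS*, 2003.

[18] R. Yuster and U. Zwick. Fast sparse matrix multiplication. *ACM Trans. Algorithms* 1, 2005.

[19] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra.* Cambridge University Press, 3rd edition, 2013.

[20] M. Rudnev. On the number of incidences between points and planes in three dimensions. *Combinatorica* 38, 2018.
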